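\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TP}{\textnormal{\textsc{TimedPush}}}
\newcommand{\Disc}{\textnormal{\textsc{Discover}}}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The randomized query complexity of heat kernel PageRank computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
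On an undirected and unweighted graph, Personalized PageRank can be computed to degree-normalized error $\eps$ with $O(1/\eps)$ adjacency-list queries, whatever the teleportation parameter. Li, Xu, Yang, and Zhou recently brought the running time down to $\eps^{-1-o(1)}$, using idealized linear-system solves. We determine how far the query bound extends beyond geometric walk lengths. For heat kernel PageRank at time $1\le t\le1/\eps$, the randomized query complexity is
\[
\Theta\Bigl(\eps^{-1}\sqrt{\lambda\log(2\Lambda/\lambda)}\Bigr),\qquad
\Lambda=\min\{t,\log\tfrac1\eps\},\quad \lambda=\min\{\Lambda,\log(t\log\tfrac1\eps)\}.
\]
In this range, the PageRank rate is therefore attainable only for bounded $t$. In the worst case over all walk-length distributions, the query complexity is $\Theta(\eps^{-1}\sqrt{\log(1/\eps)})$ for randomized algorithms and $\Theta(\eps^{-1}\log(1/\eps)/\log\log(1/\eps))$ for deterministic ones.
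\end{abstract}

\maketitle

\section{Introduction}

Many measures of proximity in a graph are endpoint distributions of a random walk from a seed $s$. They differ only in the law of the walk's length. A geometric length with parameter $\alpha$ gives Personalized PageRank (PPR)~\cite{ACL07}. A Poisson length with mean $t$ gives heat kernel PageRank (HKPR)~\cite{Chu07}, and a binomial length gives the lazy walk of Spielman and Teng~\cite{ST13}. These vectors are basic tools in local clustering and graph learning~\cite{KG14,WHW21}.

For PPR, the cost of local computation is now nearly settled. The push method of Andersen, Chung, and Lang~\cite{ACL07} takes $O(1/(\alpha\eps))$ time. Cui, Wei, and Yang~\cite{CWY26} show that it makes only $O(1/\eps)$ queries, and that this is optimal. Li, Xu, Yang, and Zhou~\cite{LXYZ26} removed $\alpha$ from the running time as well, obtaining $\eps^{-1-o(1)}$ with idealized SDDM solves. Their algorithm discovers an active set of volume $O(1/\eps)$ that determines the answer, however long the walk tends to be.

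Less is known for other lengths. The HKPR bound of Kloster and Gleich~\cite{KG14} is exponential in $t$, and the truncation of~\cite{ST13} computes $t$ steps at cost $O(t^2/\eps)$. Later methods use sampling or Chebyshev expansions, under related error guarantees~\cite{YXW19,WHW21,YLL24}, and their bounds remain polynomial in the walk length. Chung and Simpson~\cite{CS15} give a sampling method of cost $\widetilde O(\eps^{-3})$. Tight bounds are known for $\ell_p$ error when the length distribution is fixed~\cite{YLP26}. For degree-normalized error, no lower bound beyond $\Omega(1/\eps)$ appears in this literature. This leads to our question: \textit{does the parameter-free rate $1/\eps$ survive when the length is not geometric, and if not, what replaces it?} Table~\ref{tab} summarizes the answer.

\begin{table}[ht]
\centering
\caption{Query complexity under the ACL guarantee, up to constant factors. Here $n_\eps=\log(1/\eps)$.}\label{tab}
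\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Diffusion & Algorithms & Queries\\
\midrule
PPR, worst $\alpha$ \cite{ACL07,CWY26} & either kind & $\eps^{-1}$\\
\midrule
HKPR, $1\le t\le\log n_\eps$ & randomized & $\eps^{-1}\sqrt t$\\
HKPR, $\log n_\eps\le t\le n_\eps$ & randomized & $\eps^{-1}\sqrt{\log n_\eps\cdot\log(2t/\log n_\eps)}$\\
HKPR, $n_\eps\le t\le1/\eps$ & randomized & $\eps^{-1}\sqrt{\log t\cdot\log(2n_\eps/\log t)}$\\
worst length distribution & randomized & $\eps^{-1}\sqrt{n_\eps}$\\
worst length distribution & deterministic & $\eps^{-1}n_\eps/\log n_\eps$\\
\bottomrule
\end{tabular}
\end{table}

The error guarantee is that of~\cite{LXYZ26}, applied to a general length.

\begin{definition}[ACL $\eps$-error guarantee]
Let $w=(w_n)_{n\ge0}$ be a probability distribution known to the algorithm. Let $y(u)$ be the probability that a simple random walk from $s$, with length drawn independently from $w$, ends at $u$. A vector $\hat y$ meets the guarantee if $|\hat y(u)-y(u)|\le\eps d_u$ at all vertices $u$, where $d_u$ is the degree.
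\end{definition}

A randomized algorithm must meet the guarantee with probability at least $2/3$ on every simple undirected graph. Throughout, $0<\eps\le1/100$.

A star gives an $\Omega(1/\eps)$ lower bound for HKPR at any $t\ge1$. Give $s$ exactly $\lfloor1/(3\eps)\rfloor$ leaves, each chosen at random from its own pair of otherwise isolated vertices. The leaves share mass $(1-e^{-2t})/2>1/3$, so a correct output identifies them all. Each query concerns at most one pair. Our main result gives the exact factor by which this bound falls short.

\begin{theorem}[Main result]\label{thm:main}
Let $1\le t\le1/\eps$, and put $\Lambda=\min\{t,\log(1/\eps)\}$ and $\lambda=\min\{\Lambda,\log(t\log(1/\eps))\}$. The randomized query complexity of HKPR at time $t$ under the ACL $\eps$-error guarantee is
\[
\Theta\Bigl(\eps^{-1}\sqrt{\lambda\log(2\Lambda/\lambda)}\Bigr).
\]
\end{theorem}

Since $\lambda\ge\log t$ in this range, the diffusion time cannot be removed from the query bound as the teleportation parameter can.

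\begin{corollary}
For $1\le t\le1/\eps$, randomized HKPR computation takes $O(1/\eps)$ queries if and only if $t=O(1)$. For fixed $0<c\le1$, it takes $\Theta(\eps^{-1}\log\log(1/\eps))$ queries at $t=\log^c(1/\eps)$, and $\Theta(\eps^{-1}\sqrt{\log(1/\eps)})$ at $t=\eps^{-c}$.
\end{corollary}

For randomized algorithms, no other walk length is harder than this. For deterministic algorithms, some are.

\begin{theorem}\label{thm:all}
In the worst case over length distributions $w$, which may depend on $\eps$, the query complexity under the ACL $\eps$-error guarantee is
\begin{enumerate}
\item $\Theta(\eps^{-1}\log(1/\eps)/\log\log(1/\eps))$ for deterministic algorithms;
\item $\Theta(\eps^{-1}\sqrt{\log(1/\eps)})$ for randomized algorithms.
\end{enumerate}
\end{theorem}

The lower bounds apply to running time too, even if linear systems are solved for free. The upper bounds count queries only.

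\subsection{Overview of our method}

Call probability divided by degree the \emph{density}. Push with threshold $q$ leaves a residual of density at most $q$. This bounds the error averaged over time, which suffices for a geometric length. At a single time the error can be larger, because residual mass of different ages may travel different distances and reach one vertex together. We call a subgraph that causes this a \emph{lens}. Adding up delayed pulses is an idea that goes back to Ornstein's counterexample in ergodic theory~\cite{Orn68}. Section~\ref{sec:det} builds a simple lens from the parts of a tree that a deterministic algorithm did not inspect.

Sampling can find a lens that touches the rest of the graph in many places. Our randomized lower bound therefore attaches each lens at only $O(\log(1/\eps))$ hidden vertices, using long paths to make most connections weak. The algorithm misses such a lens with probability $\eps^{\Omega(1)}$ at least $\eps^{1/6}$, and the graph has many more than $\eps^{-1/6}$ independent sites for one. Within this budget, the volume of a lens can double about $\lambda$ times and its time scale about $\log(2\Lambda/\lambda)$ times. The gain in density is the geometric mean of these two numbers.

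The algorithm shows that nothing better can be hidden. An entropy inequality bounds the gain within a given volume ratio by the same geometric mean. It has two consequences. The vertices with large error have tiny total volume, and every vertex with very large error has many vertices with large error nearby. We sample to hit one of the latter, recognize it by a bidirectional estimate, and can then afford to explore widely around it.

\stitle{AI Declaration.} This paper was written by an AI system.

\section{Preliminaries}

The graph $G=(V,E)$ is finite, simple, undirected and unweighted. As in~\cite{LXYZ26}, it may have isolated vertices. The algorithm knows $V$, and a query returns the degree or the $i$-th neighbor of any chosen vertex. Logarithms are natural unless a base is shown.

We assume $d_s>0$ and take all matrices and functions on the component of $s$. Let $A$ and $D$ be the adjacency and degree matrices, $W=D^{-1}A$, and $S=D^{-1/2}AD^{-1/2}$. Put $\vol(X)=\sum_{v\in X}d_v$ and $\ip fg=\sum_vd_vf(v)g(v)$. The norms $\|f\|_\mu$ use the same weights. The operator $W$ is self-adjoint for this inner product and fixes constants. With $\chi_v=\mathbf e_v/d_v$, the density after $n$ steps from $v$ is $p_n^v=W^n\chi_v$, and
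\[
p_n^v(u)=p_n^u(v)=(S^n)_{uv}/\sqrt{d_ud_v}.
\]
Write $\Po_\tau(k)=e^{-\tau}\tau^k/k!$ and $Q_\tau=\sum_k\Po_\tau(k)W^k$. The HKPR density is $h_\tau=Q_\tau\chi_s$. Stirling's formula gives $\Po_\tau(k)\le\tau^{-1/2}$, and $\Po_k(k)\ge1/(e\sqrt k)$ for $k\ge1$.

We use two published results.

\begin{lemma}[{Sa\u glam \cite[Theorems 1.3 and 1.4]{Sag18}}]\label{lem:sag}
There is an absolute constant $0<c_0\le1$ with the following property. Let $M$ be a symmetric nonnegative matrix, let $a,b$ be nonnegative Euclidean unit vectors, and put $m_j=b^{\mathsf T}M^ja$.
\begin{enumerate}
\item For $j\ge1$ and even $k\ge0$, we have $m_{j+k}\ge m_j^{1+k/j}$.
\item For $j\ge2$, either $m_{j+2}\ge j^{1/2}m_j^{1+2/j}$ or $m_{j+2}m_{j-2}\ge c_0m_j^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Starr \cite{Sta66}]\label{lem:starr}
For $1<\mu<\infty$ and $b\ge0$, we have $\|\sup_{j\ge0}W^{2j}b\|_\mu\le\frac{\mu}{\mu-1}\|b\|_\mu$.
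\end{lemma}

It is enough to discover a set outside which the density is always small.

\begin{lemma}[Exterior density and approximation error]\label{lem:max}
Suppose the adjacency lists of a set $H$ are known. If $p_j^s(v)\le\eps$ for all $v\notin H$ and $j\le n$, then the $n$-step distribution can be computed to ACL error $\eps$ without further queries. The same holds for HKPR at time $t$ if $h_\tau(v)\le\eps$ for all $v\notin H$ and $\tau\le t$.
\end{lemma}

\begin{proof}
Output the contribution of the walks that stay in $H$. Let $(X_j)$ be a walk from $u$, and let $\zeta$ be its first time outside $H$. By reversibility, the omitted density at $u$ is
\[
\Pr[X_n=s,\ \zeta\le n]/d_s=\E\bigl[p^s_{n-\zeta}(X_\zeta);\ \zeta\le n\bigr]\le\eps .
\]
For HKPR, apply the same argument to the rate-one continuous-time walk.
\end{proof}

For a general $w$, we fix $n_0$ with $\sum_{n>n_0}w_n\le\eps/2$ and apply the lemma with $\eps/2$ to every $n\le n_0$. None of our query bounds will depend on $n_0$.

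\stitle{The \TP{} algorithm.}
Algorithm~\ref{alg:push} indexes residuals by time, as in~\cite{KG14,BL15}, up to a horizon $T$. It leaves half of the residual behind at each push, as in~\cite{ACL07}. Query answers are stored.

\begin{algorithm}[ht]
\caption{\TP$(v,q)$ with horizon $T$}\label{alg:push}
$H\leftarrow\varnothing$; $f_i,g_i\leftarrow0$ for $0\le i<T$; $f_0\leftarrow\chi_v$\;
\While{some $x$ has $F(x):=\sum_{i<T}f_i(x)>q$}{
 $H\leftarrow H\cup\{x\}$\;
 \For{$0\le i<T$}{
  $a\leftarrow f_i(x)/2$; $f_i(x)\leftarrow a$; $g_i(x)\leftarrow g_i(x)+a$\;
  \lIf{$i+1<T$}{add $a/d_y$ to $f_{i+1}(y)$ for each neighbor $y$ of $x$}
 }
}
\Return $(H,f,g)$\;
\end{algorithm}

\begin{lemma}\label{lem:push}
\TP$(v,q)$ terminates after $O(1+1/q)$ queries. It returns $F\le q$ with $\|F\|_1\le1$, $\vol(H)\le2/q$, and at most $1+2/q$ vertices in the support of $F$. All $f_i,g_i$ are nonnegative, and each $g_i$ vanishes outside $H$. For $n<T$,
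\begin{equation}\label{eq:push}
p_n^v=g_n+r_n,\quad\text{where}\quad r_n:=\sum_{i\le n}W^{n-i}f_i,\qquad\text{and}\qquad\sum_{j\le n}r_j\le(n+1)q .
\end{equation}
\end{lemma}

\begin{proof}
A push moves $a\mathbf e_x$ from $f_i$ to $g_i$ and adds $aW\mathbf e_x$ to $f_{i+1}$. This preserves the first identity and does not increase $\|F\|_1$. Each push lowers $\sum_i(T-i)\|f_i\|_1$ by more than $q/2$, so the loop ends. Every $x\in H$ keeps $F(x)>q/2$, which bounds $\vol(H)$. Only $v$ and the neighbors of $H$ are touched. Finally, $\sum_{j\le n}r_j\le\sum_{k\le n}W^kF\le(n+1)q$.
\end{proof}

\section{The deterministic bound for arbitrary walk lengths}\label{sec:det}

This section proves Theorem~\ref{thm:all}(1). The main result does not depend on it, but it shows the lens in its simplest form.

\subsection{Building a lens from unqueried vertices}

\begin{lemma}\label{lem:det}
Let $t\ge3$ be an integer, $m=\lfloor t/3\rfloor$ and $K=10m$. If $K^{t+1}\le1/(32\eps)$, every deterministic algorithm for the $t$-step distribution needs more than $m/(256\eps)$ queries.
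\end{lemma}

\begin{proof}
Let $N$ be the largest multiple of $K^t$ with $N\le1/(32K\eps)$, so that $NK\ge1/(64\eps)$. Give $s$ exactly $m$ children. Give the $j$-th child $N/K^{t-3j}$ children, each the root of a complete $K$-ary tree of depth $t-3j+2$. The $N$ vertices two levels above the bottom of these trees are the \emph{terminals of rank $j$}. They are at distance $t-3j+2$ from $s$. The walk goes straight to a given terminal with probability at least $(K/(K+1))^t/(mN)\ge1/(2mN)$. Add a large supply of isolated vertices.

Suppose the algorithm makes at most $mNK/4$ queries on this graph. Call a terminal \emph{free} if fewer than $K$ queries concern its subtree. At most $mN/4$ terminals are not free. Hence at least $m/2$ ranks are \emph{live}, meaning that they have at least $N/2$ free terminals. A free terminal has a child such that neither the child nor its entry in the terminal's list was queried.

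Take an unqueried isolated vertex $u$ as the only \emph{junction} of level $0$. For $j=1,\dots,m$, join each junction of level $j-1$ to $K$ unused free terminals of rank $j$. In the terminal's list, the new edge replaces the edge to the child just described. The remaining unqueried grandchildren of these terminals are the junctions of level $j$. If $j$ is not live, use copies of a terminal's subtree built from unqueried isolated vertices. Rank $j$ needs at most $K^{3j-2}\le N/2$ terminals, so the construction is possible. It changes no answer that the algorithm received, so the output at $u$ is still zero.

From a terminal of the lens, the next three steps lead through a child and a junction to the next rank with probability at least
\[
\frac{K(K-2)}{(K+1)^2}\cdot\frac K{K+1}\ge1-\frac5K .
\]
Thus a walk from $u$ goes straight to rank $j$, in $3j-2$ steps, with probability at least $1/2$. Reverse these walks and append them to the straight walks from $s$. All resulting walks have length $t$, so summing over the live ranks gives
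\[
p_t^s(u)\ge\frac m2\cdot\frac1{2mN}\cdot\frac12\cdot\frac1{K+1}\ge\frac1{16NK}\ge2\eps .
\]
The algorithm therefore errs on the new graph.
\end{proof}

For small $\eps$, the lemma applies with $t=\lfloor\log(1/\eps)/(2\log\log(1/\eps))\rfloor$. This is the lower bound of Theorem~\ref{thm:all}(1).

\subsection{The matching algorithm}

Run \TP$(s,q)$ with $q\le1/10$ and horizon $2n_0+1$. Put $M=\lceil8\log(1/q)/\log\log(1/q)\rceil$, so that $j^{1/2}q^{2/j}\ge1$ for all $j\ge M$. Fix $v\notin H$ and $n\le n_0$ with $p_n^s(v)>q$. Then $n\ge1$ by~\eqref{eq:push}.

For $1\le k\le n/M$, write $n=jk+i$ with $0\le i<k$, so that $j\ge M$. Apply Lemma~\ref{lem:sag}(2) to the matrix $S^k$, the vector $\mathbf e_v$, and the normalization of $S^i\mathbf e_s$. Since $S$ is a contraction, $m_j\ge q$. Either alternative gives
\[
p^s_{n+2k}(v)+p^s_{n-2k}(v)\ge\sqrt{c_0}\,p_n^s(v).
\]
Sum over $k$, add the term $p_n^s(v)$, and use~\eqref{eq:push}. This yields $\sqrt{c_0}\,(n/M)\,p_n^s(v)\le(2n+1)q$, so $p_n^s(v)=O(Mq)$. Take $q=c\,\eps\log\log(1/\eps)/\log(1/\eps)$ for a small constant $c$. Lemma~\ref{lem:max} completes the proof of Theorem~\ref{thm:all}(1).

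\section{Extending the method to randomized algorithms}

We first state four guarantees and derive the remaining theorems from them. The algorithm and the hard instances follow. The guarantees are proved in Section~\ref{sec:proofs}.

\subsection{Guarantees and the main result}

Fix a horizon $T$ and a \emph{resolution} $\omega$, which is a nondecreasing function with $1\le\omega(n)\le n+1$. A \emph{window} is a pair of integers $(n,\delta)$ with $0\le n<T$ and $\omega(n)\le\delta\le T$. Given nonnegative sources $f_0,\dots,f_{T-1}$ with sum $F$, define $r_n$ as in~\eqref{eq:push}, with $r_n=0$ for $n<0$. Put
\[
r_{n,\delta}=\frac1\delta\sum_{j=0}^{\delta-1}r_{n-j},\qquad r^*=\max_{\text{windows }(n,\delta)}r_{n,\delta}.
\]

\begin{condition}[Gain at most $\mathcal A$ within volume ratio $K$]\label{cond}
For every graph, every $q>0$, all sources with $F\le q$, and every $b\ge0$ with $\|b\|_1=1$ and $\|b\|_\infty\|F\|_1\le Kq$, each window satisfies $\ip b{r_{n,\delta}}\le\mathcal Aq$.
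\end{condition}

\begin{lemma}[Gain]\label{lem:gain}
Let $K\ge3$. Condition~\ref{cond} holds
\begin{enumerate}
\item with $\mathcal A=O(\log K)$, if $\omega\equiv1$;
\item with $\mathcal A^2=O\bigl(\min\{\rho^2,\ \log K\cdot\log(2+\rho^2/\log K)\}\bigr)$, if $\rho\ge1$ and $\omega(n)=\max\{\sqrt{n+1},(n+1)/\rho\}$.
\end{enumerate}
\end{lemma}

The next lemma says that a randomized algorithm pays only for the gain within a volume ratio polynomial in $T$ and $\log(1/q)$.

\begin{lemma}[Discovery]\label{lem:disc}
Let $q\le1/10$ and $N=\lceil20T\log(T/q)\rceil$. Suppose Condition~\ref{cond} holds with $K=N^9$ and $\mathcal A\ge2$. Then \Disc{} (Algorithm~\ref{alg:disc}) makes $O(1/q)$ queries and returns a set $H$ with its adjacency lists. With probability at least $1-q$, every $v\notin H$ and every window satisfy
\[
\sum_{\max\{0,\,n-\delta+1\}\le j\le n}p_j^s(v)\le5\mathcal Aq\delta .
\]
\end{lemma}

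\begin{lemma}[From windows to one time]\label{lem:smooth}
Let $q\le1/10$, $\tau>0$, $T\ge3\tau+\log(1/q)$, and $a,a'\ge0$. Suppose $\sum_{j\in Z}p_j^s(v)\le a|Z|+a'$ for every integer interval $Z\subseteq[0,T)$ with $\min Z\le\tau$. Then
\[
h_\tau(v)\le2q+2a+\frac{4a'}\tau\sqrt{\min\{\tau,\log(1/q)\}} .
\]
\end{lemma}

\begin{lemma}[Hard instances]\label{lem:hard}
There are an absolute integer $C\ge2$ and an absolute $c>0$ with the following property. Let $t\le1/\eps$, and let $J$ and $m$ be integers, $m$ even, such that
\[
C\le m\le J/C,\qquad J\le\Lambda/C,\qquad m\le\log(t\log(1/\eps))/C .
\]
Then there is a distribution over graphs on which every HKPR algorithm making at most $c\,\eps^{-1}\min\{m,\sqrt{m\log(J/m)}\}$ queries succeeds with probability less than $1/3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Gamma^2=\lambda\log(2\Lambda/\lambda)$. Then $\log2\le\Gamma^2\le\Lambda$. Since $\lambda\ge\max\{1,\log t\}$, we also have $\log(2\Lambda/\lambda)\le\lambda+1$.

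\emph{Lower bound.} If $\lambda<4C^3$, then $\Gamma=O(1)$ and the star suffices. Otherwise Lemma~\ref{lem:hard} applies with $J=\lfloor\Lambda/C\rfloor$ and $m=2\lfloor\lambda/(4C^2)\rfloor$. Here $m=\Theta(\lambda)$ and $J/m\ge2\Lambda/\lambda$, so both terms of the minimum are $\Omega(\Gamma)$. The bound also holds for the expected number of queries, since one can stop an algorithm at three times that number.

\emph{Upper bound.} For a small constant $c'$, set
\[
q=c'\eps/\Gamma,\qquad T=\lceil3t+\log(1/q)\rceil,\qquad\rho^2=\min\{t,\log(1/q)\}.
\]
Run \Disc{} with $\omega$ and $\mathcal A\ge2$ from Lemma~\ref{lem:gain}(2), and suppose it succeeds. Fix $v\notin H$ and $0<\tau\le t$. Let $Z$ be an interval as in Lemma~\ref{lem:smooth}, and let $n=\max Z$. Then $n+1\le\tau+|Z|$, so $Z$ is covered by the window $(n,\delta)$ with
\[
\delta=\max\{|Z|,\lceil\omega(n)\rceil\}\le4|Z|+\sqrt\tau+\tau/\rho .
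\]
Lemma~\ref{lem:smooth} applies with $a=20\mathcal Aq$ and $a'=5\mathcal Aq(\sqrt\tau+\tau/\rho)$. It gives $h_\tau(v)\le82\mathcal Aq$, which extends to $\tau=0$ by continuity.

It remains to bound $\mathcal A$. Up to a factor $O(\log(1/c'))$, the quantities $\rho^2$ and $\log K$ are at most $\Lambda$ and $\log(t\log(1/\eps))$, respectively. The function $\min\{x,y\log(2+x/y)\}$ is nondecreasing in both arguments and homogeneous of degree one. Hence $\mathcal A=O(\Gamma\sqrt{\log(1/c')})$, and $82\mathcal Aq\le\eps$ when $c'$ is small. Lemma~\ref{lem:max} gives the output after $O(1/q)=O(\Gamma/\eps)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(2)]
The lower bound is Theorem~\ref{thm:main} at $t=1/\eps$. For the upper bound, take $q=c'\eps/\sqrt{\log(1/\eps)}$ and form the union of two sets.

The first comes from \Disc{} with $\omega\equiv1$ and $T=\lceil\log^2(1/q)\rceil$. Outside it, Lemmas~\ref{lem:gain}(1) and~\ref{lem:disc} give $p_n^s(v)=O(q\log\log(1/q))$ for all $n<T$, with probability at least $1-q$.

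The second comes from \TP$(s,q)$ with horizon $\lceil3n_0+\log(1/q)\rceil$. Let $v$ lie outside it, and let $T\le n\le n_0$. By~\eqref{eq:push}, Lemma~\ref{lem:smooth} applies with $\tau=n$, $a=q$ and $a'=qn$. Thus $h_n(v)=O(q\sqrt{\log(1/q)})$. If $p_n^s(v)\ge q$, then Lemma~\ref{lem:sag}(1) gives $p^s_{n+k}(v)\ge p_n^s(v)/e$ for even $0\le k\le\sqrt n$, because $\sqrt n\le n/\log(1/q)$. These lengths have mass $\Omega(1)$ under $\Po_n$, so $p_n^s(v)=O(h_n(v))$.

For small $c'$, the density outside the union is at most $\eps/2$ at all times $n\le n_0$. Apply Lemma~\ref{lem:max}.
\end{proof}

\subsection{The complete algorithm}

Let $f$ and $r$ come from \TP$(s,q)$. Let $(H_x,f^x,g^x)$ come from a call of \TP{} at a vertex $x$, with the same horizon. Substituting~\eqref{eq:push} for $p^x$ into $r_n(x)=\sum_{i\le n}\ip{f_i}{p^x_{n-i}}$ gives
\begin{equation}\label{eq:bi}
r_n(x)=\sum_{i\le n}\ip{f_i}{g^x_{n-i}}+\sum_{j\le n}\ip{r_{n-j}}{f_j^x}.
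\end{equation}
The first sum is known after the two calls. We estimate the second by sampling, following the bidirectional method of Banerjee and Lofgren~\cite{BL15}.

A \emph{residual walk} picks $(i,y)$ with probability $d_yf_i(y)$, and is empty with the remaining probability. It sets $Y_i=y$ and walks on to $Y_{T-1}$. Then $\Pr[Y_n=v]=d_vr_n(v)$. The second sum in~\eqref{eq:bi} is therefore the mean of $\sum_{j\le n}f_j^x(Y_{n-j})$, where undefined terms count as zero. Averaging over residual walks gives estimates $\hat r_n(x)$. Taking their largest window average gives $\hat r^*(x)$.

\begin{algorithm}[ht]
\caption{\Disc$(s,q,T,\omega,\mathcal A)$}\label{alg:disc}
$N\leftarrow\lceil20T\log(T/q)\rceil$; $(H,f,g)\leftarrow\TP(s,q)$\;
\lIf{$N^7q\ge1$}{\Return $H$}
Draw $\lceil1/(qT)\rceil$ independent residual walks\;
Draw $\lceil1/(qN^3)\rceil$ independent \emph{scouts}, each the endpoint of a fresh walk from $s$ with uniform length in $\{0,\dots,T-1\}$\;
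\lFor{each scout $x$}{run \TP$(x,N^{-3})$ and compute $\hat r^*(x)$}
$X\leftarrow\{x:\ x\text{ is a scout and }\hat r^*(x)\ge2\mathcal Aq\}$\;
\lIf{$\vol(X)>1/(N^7q)$}{\Return $H$}
\lFor{$x\in X$}{add to $H$ the set returned by \TP$(x,1/(N^7d_x))$}
\Return $H$\;
\end{algorithm}

\subsection{The complete construction}\label{sec:con}

Assume the hypotheses of Lemma~\ref{lem:hard}. Let $\ell$ be the largest power of two with $\ell^2\le t/(20J)$. Put
\[
\Delta=\frac t{\sqrt J},\qquad L=100+\Bigl\lceil\frac{4m}{\log_2(J/m)}\Bigr\rceil,\qquad U=\frac{2^{3J+m}\Delta}{\ell\sqrt L}.
\]
For $1\le i\le m$, define
\begin{gather*}
\theta_i=2^{\lfloor i/L\rfloor}\Delta/\sqrt L,\qquad\gamma_i=2^{m+i}/\ell,\qquad B_i=\lceil\theta_i\gamma_i\rceil,\\
J_i=3J-i-\lfloor i/L\rfloor,\qquad\ell_i=\max\{4,1/\gamma_i\},\qquad k_i=\gamma_i\ell_i ,
\end{gather*}
and set $k_{m+1}=0$. The numbers $\ell_i$ and $k_i$ are positive integers for $i\le m$. When $C$ is large, we have $4\le\ell_i\le\ell$, $L\le3m\le J$ and $J\le J_i\le3J$. Since $2^{m/L}\le(J/m)^{1/4}$, we also have
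\begin{equation}\label{eq:par}
\min\{\Delta,\theta_i\}\ge t/J\ge20\ell^2,\qquad L\theta_m\le2(m/J)^{1/4}t,\qquad 2^{J_i}B_i\ge U,\qquad k_i+k_{i+1}\le B_i/4 .
\end{equation}

Our graphs consist of \emph{hubs}, \emph{leaves} attached to hubs, and internally disjoint paths between hubs, called \emph{links}.

\stitle{The base graph $G_0$.}
There are $R$ identical \emph{sites}, with $R$ chosen later. A site has one \emph{clock} of each rank $i=1,\dots,m$. The clock is a complete binary tree of hubs of depth $J_i$, whose root is joined to the hub $s$. All these connections are links of length $\ell$.

The $2^{J_i}$ deepest hubs are the \emph{terminals} of rank $i$. Each terminal has $B_i+k_i+k_{i+1}$ leaves, and its link to its parent is its \emph{tap}. The other hubs of the clock get leaves according to Lemma~\ref{lem:clock} below, and $s$ gets none. Each site also has a \emph{pool} of isolated vertices, divided into $\lceil mU\rceil$ blocks. Each block is large enough to hold a whole lens.

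\stitle{A random lens.}
A lens at a site has hubs $b_0,\dots,b_m$. For each $i\ge1$, it has $k_i$ links of length $\ell_i$ between $b_i$ and $b_{i-1}$. It is placed by the following uniform choices.
\begin{enumerate}
\item Choose a set of $m/2$ \emph{live} ranks in $\{2,\dots,m\}$.
\item For each live $i$, choose a terminal of rank $i$ to be $b_i$. Choose $k_i+k_{i+1}$ of its leaves to be the first interior vertices of its new links.
\item Choose a block of the pool, and take all other vertices of the lens from it.
\end{enumerate}
If $i\ge1$ is not live, $b_i$ gets $B_i$ leaves and a tap of length $\ell$ that ends in a new hub of degree one. The \emph{focus} $b_0$ gets $B_0=\lceil\Delta\gamma_1\rceil$ leaves.

The chosen leaves and the pool vertices in use are called \emph{secret}. They are exactly the vertices whose adjacency lists differ from those in $G_0$. In the hard distribution, each site independently receives a random lens with probability $1/2$ and is otherwise empty.

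\section{Proofs of the guarantees}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:gain}}

The main step bounds the Fisher information of the heat flow with respect to time. It is an entropy analogue of the Littlewood--Paley--Stein estimates~\cite{Ste70}.

\begin{lemma}\label{lem:fisher}
Let $b,F,q,K$ be as in Condition~\ref{cond}, and let $0<\tau_0\le\tau_1$. Then
\[
\Bigl\langle\sup_{\tau_0\le\tau\le\tau_1}Q_\tau b,\ F\Bigr\rangle\le q+q\sqrt{2\log(1+K)\log(\tau_1/\tau_0)} .
\]
\end{lemma}

\begin{proof}
Assume $F\ne0$. Put $\eta=q/\|F\|_1$, $u=Q_\tau b+\eta$ and $z=\dot u/u$, where $\dot u=(W-I)u$ is the derivative in $\tau$. Define
\[
\mathcal I=\ip{\dot u}z\ge0,\qquad\Phi=\ip{u\log(u/\eta)-u+\eta}1\ge0 .
\]
Write $\mathcal E(f,g)=\ip{(I-W)f}g=\sum_{xy\in E}(f_x-f_y)(g_x-g_y)$. Then $\mathcal I=-\mathcal E(u,z)$, and
\begin{align*}
-\mathcal I'&=2\mathcal E(uz,z)-\mathcal E(u,z^2)=\sum_{xy\in E}(u_x+u_y)(z_x-z_y)^2,\\
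-\Phi'&=\mathcal E(u,\log u)\ge2\sum_{xy\in E}\frac{(u_x-u_y)^2}{u_x+u_y}.
\end{align*}
Cauchy--Schwarz gives $\mathcal I^2\le\frac12\mathcal I'\Phi'$, and hence $\tau\mathcal I\le-\frac14\tau^2\mathcal I'-\frac12\Phi'$. Integrate over $[0,\tau_1]$, integrate the first term on the right by parts, and drop the nonpositive boundary terms. This yields
\[
\int_0^{\tau_1}\tau\mathcal I\,d\tau\le\Phi(0)\le\ip b{\log(1+b/\eta)}\le\log(1+K).
\]
Next, $\ip u{F^2}\le q^2+\eta q\|F\|_1=2q^2$, so $\ip{|\dot u|}F\le q\sqrt{2\mathcal I}$. The supremum in the statement is at most $Q_{\tau_0}b+\int_{\tau_0}^{\tau_1}|\dot u|\,d\tau$. Pair this with $F$, and use $\int\sqrt{\mathcal I}\,d\tau\le(\int\tau\mathcal I\,d\tau)^{1/2}(\int d\tau/\tau)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Fix a window $(n,\delta)$, and put $M_k=\delta^{-1}\sum_{j=\max\{0,k-\delta+1\}}^kW^j$. Then $r_{n,\delta}=\sum_{i\le n}M_{n-i}f_i$, so
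\[
\ip b{r_{n,\delta}}\le\Bigl\langle\max_{k\le n}M_kb,\ F\Bigr\rangle .
\]

(1) Let $\nu=1+\log K$ and $\mu=\nu/(\nu-1)$. Apply Lemma~\ref{lem:starr} to $b$ and to $Wb$. With H\"older's inequality, this bounds the right side by
\[
2\nu\|b\|_\mu\|F\|_\nu\le2\nu q\,(\|b\|_\infty\|F\|_1/q)^{1/\nu}\le2e\nu q .
\]

(2) First, $r_{n,\delta}\le(n+1)q/\delta\le\rho q$. For the other bound, put $\kappa=2\sqrt{\log K}\ge2$. Every $k<\kappa\delta$ has $M_kb\le\delta^{-1}\sum_{j<\kappa\delta}W^jb$, so these indices contribute at most $(\kappa+1)q$.

Now let $\kappa\delta\le k\le n$ and $k-\delta<j\le k$. Then $1\le\sqrt j\le\delta$. Since $\Po_{j+\sigma}(j)\ge e^{-\sigma^2/(2j)}\Po_j(j)$ for $\sigma\ge0$,
\[
\int_{k-\delta}^{k+\delta}\Po_\tau(j)\,d\tau\ge\int_j^{j+\sqrt j}\Po_\tau(j)\,d\tau\ge\frac15 .
\]
Hence $M_kb\le(5/\delta)\int_{k-\delta}^{k+\delta}Q_\tau b\,d\tau\le10\sup Q_\tau b$, with the supremum over $\kappa\delta/2\le\tau\le2\rho\delta$. Apply Lemma~\ref{lem:fisher} with $\tau_1/\tau_0=2\rho/\sqrt{\log K}$.
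\end{proof}

\subsection{Proof of Lemma~\ref{lem:disc}}

\begin{proof}
The algorithm passes line 2 only if $N^7<1/q$. In that case the residual walks, the scouts and the calls in line 5 cost $O(1/q)$ queries in total. Line 7 enforces the same bound for line 8.

Outside the first set $H$ we have $p_n^s=r_n$. It therefore suffices to show that the final set contains every $u$ with $r^*(u)\ge5\mathcal Aq$. By~\eqref{eq:push}, $r^*\le Tq$ and $r^*\le\sum_{n<T}p_n^s$. In particular, there are at most $T/q$ such vertices $u$.

\emph{Large errors are rare.}
For a window, let $Z=\{r_{n,\delta}>\mathcal Aq\}$. If $\vol(Z)\ge1/(Kq)$, then $b=\mathbf 1_Z/\vol(Z)$ violates Condition~\ref{cond}. There are at most $T^2\le N^2$ windows, so
\begin{equation}\label{eq:rare}
\vol\{r^*>\mathcal Aq\}<1/(N^7q).
\end{equation}
If the algorithm returns in line 2, this set is empty and we are done.

\emph{The estimates are accurate.}
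Condition on the scouts. For a scout $x$ and a time $n$, the sampled variable lies in $[0,T/N^3]$ and has mean at most $r_n(x)\le Tq$. Its variance is thus at most $T^2q/N^3$. Bernstein's inequality gives
\[
\Pr[|\hat r_n(x)-r_n(x)|>q]\le2\exp(-N^3/(3T^3))\le2(q/T)^{10}.
\]
So, except with probability $2(q/T)^9$, all scouts have $|\hat r^*(x)-r^*(x)|\le q$. Then $X\subseteq\{r^*>\mathcal Aq\}$, and line 7 does not return, by~\eqref{eq:rare}. Also, every scout with $r^*(x)\ge3\mathcal Aq$ lies in $X$.

\emph{A very large error has many witnesses.}
Fix $u$ and a window with $r_{n,\delta}(u)\ge5\mathcal Aq$. For the analysis only, run \TP$(u,N^{-4})$, and write $F^u=\sum_jf_j^u$. Average~\eqref{eq:bi}, with $x=u$, over the window.

We have $g_k^u\le p_k^u\mathbf 1_{H_u}$ and $\|F\mathbf 1_{H_u}\|_1\le2N^4q$. Condition~\ref{cond}, applied to the sources $f_i\mathbf 1_{H_u}$ and $b=\chi_u$, therefore bounds the first sum by $\mathcal Aq$. Each $(n-j,\delta)$ with $j\le n$ is a window, so the second sum is at most $\ip{r^*}{F^u}$. Thus $\ip{r^*}{F^u}\ge4\mathcal Aq$.

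Call $x$ a \emph{witness} if $r^*(x)\ge3\mathcal Aq$ and $d_xF^u(x)\ge1/(6TN^4)$. Vertices failing the first test contribute at most $3\mathcal Aq$ to $\ip{r^*}{F^u}$. The support of $F^u$ has at most $3N^4$ vertices, so those failing the second contribute at most $q/2$. Since $F^u\le N^{-4}$,
\[
\sum_{x\text{ a witness}}d_xr^*(x)\ge qN^4/2 .
\]
A scout is therefore a witness with probability at least $qN^4/(2T)$. All scouts miss the witnesses with probability at most $e^{-N/(2T)}\le(q/T)^{10}$.

\emph{A witness reveals $u$.}
For a witness $x$, some $j<T$ has
\[
p_j^x(u)=p_j^u(x)\ge f_j^u(x)\ge\frac1{6T^2N^4d_x}>\frac T{N^7d_x}.
\]
By~\eqref{eq:push}, the set returned by \TP$(x,1/(N^7d_x))$ contains $u$. A union bound over $u$ makes the total failure probability at most $3(q/T)^9\le q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

We need to know that peaks of the heat kernel are wide. Up to its constant, the next inequality is the near log-convexity proposed by Sa\u glam~\cite[Conjecture~6.1]{Sag18}. We use it only as a tool, and include a proof to keep the paper self-contained. Like his discrete-time argument, the proof works with the walk conditioned on its endpoints. It rescales time in the action of that bridge, a device familiar from the Schr\"odinger problem~\cite{Leo14}.

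\begin{lemma}\label{lem:wide}
Let $\mathcal L$ be a symmetric positive semidefinite matrix with nonpositive off-diagonal entries. Let $a^0,b^1$ be nonnegative Euclidean unit vectors, and put $\varphi(y)=(b^1)^{\mathsf T}e^{-y\mathcal L}a^0$. Then $\varphi(1+\eta)\varphi(1-\eta)\ge\varphi(1)^{2+16\eta^2}$ for $0\le\eta\le1/2$.
\end{lemma}

\begin{proof}
By continuity, assume both vectors are positive. For $\sigma\in[0,1]$, let $a=e^{-\sigma\mathcal L}a^0$ and $b=e^{-(1-\sigma)\mathcal L}b^1$. Put $\mu=\varphi(1)=a^{\mathsf T}b$ and $\pi_i=a_ib_i/\mu$, a probability vector. To each pair $i<j$ attach
\[
\gamma=-2\mathcal L_{ij}\sqrt{\pi_i\pi_j}\ge0,\qquad\xi=\frac12\log\frac{a_ib_j}{a_jb_i}.
\]
Dots denote derivatives in $\sigma$. For every vector $x$ we have $\sum_i\dot\pi_ix_i=\sum_{i<j}\gamma\sinh\xi\,(x_j-x_i)$.

Let $\Theta=\frac12\sum_i\pi_i\log(b_i/a_i)$. Then
\[
\dot\Theta=\sum_{i<j}\gamma\xi\sinh\xi+\frac{a^{\mathsf T}\mathcal Lb}\mu=\sum_{i<j}\gamma(\xi\sinh\xi-\cosh\xi+1)+\sqrt\pi^{\,\mathsf T}\mathcal L\sqrt\pi .
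\]
Jensen's inequality bounds both $\Theta(1)$ and $-\Theta(0)$ by $\frac12\log(1/\mu)$. Comparing derivatives shows that $\sinh^2\xi/\cosh\xi\le2(\xi\sinh\xi-\cosh\xi+1)$. Hence
\begin{equation}\label{eq:action}
\int_0^1\sum_{i<j}\gamma\frac{\sinh^2\xi}{\cosh\xi}\,d\sigma\le2\log(1/\mu).
\end{equation}

For $y\ge1/2$, let $z=e^{-y\sigma\mathcal L}a^0$ and $\Psi=\sum_i\pi_i\log(z_i/a_i)$. Then $\Psi(0)=0$, and $\Psi(1)\le\log(\varphi(y)/\mu)$ by Jensen's inequality. With $\zeta=\xi-\log\frac{z_ja_i}{z_ia_j}$, differentiation gives
\[
\dot\Psi=(1-y)\sum_i\pi_i\mathcal L_{ii}+\sum_{i<j}\gamma\bigl[(\xi-\zeta)\sinh\xi+y\cosh\zeta-\cosh\xi\bigr].
\]
Let $\psi(y)$ be the minimum of the bracket over $\zeta$, attained when $y\sinh\zeta=\sinh\xi$. Then $\psi(1)=0$, $\psi'(y)=(1+y^{-2}\sinh^2\xi)^{1/2}$, and
\[
\psi''(y)=-\frac{\sinh^2\xi}{y^2\sqrt{y^2+\sinh^2\xi}}\ge-8\frac{\sinh^2\xi}{\cosh\xi}.
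\]
Thus $\psi(1+\eta)+\psi(1-\eta)\ge-8\eta^2\sinh^2\xi/\cosh\xi$. Add the bounds for $y=1\pm\eta$, so that the diagonal terms cancel, and integrate over $\sigma$. By~\eqref{eq:action}, $\log(\varphi(1+\eta)\varphi(1-\eta)/\mu^2)\ge-16\eta^2\log(1/\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Assume $h_\tau(v)\ge q$. Apply Lemma~\ref{lem:wide} to $\mathcal L=\tau(I-S)$ and the vectors $\mathbf e_s,\mathbf e_v$, so that $\varphi(y)=\sqrt{d_sd_v}\,h_{y\tau}(v)$. For $0\le\eta\le\eta_0:=1/(4\sqrt{\log(1/q)})$, we get $h_{(1+\eta)\tau}(v)+h_{(1-\eta)\tau}(v)\ge2e^{-1/2}h_\tau(v)\ge h_\tau(v)$. With $\tau_\pm=(1\pm\eta_0)\tau$, averaging over $\eta$ gives
\[
h_\tau(v)\le2\sum_kw_kp_k^s(v),\qquad w_k=\frac1{2\eta_0\tau}\int_{\tau_-}^{\tau_+}\Po_\sigma(k)\,d\sigma .
\]

The weights $w_k$ sum to one. They are at most $1/(2\eta_0\tau)$ and at most $\sqrt{2/\tau}$, so $\max_kw_k\le2\sqrt{\min\{\tau,\log(1/q)\}}/\tau$. A Chernoff bound gives $\sum_{k\ge T}w_k\le e^{3\tau-T}\le q$.

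The difference $w_k-w_{k-1}$ has the sign of $\Po_{\tau_-}(k)-\Po_{\tau_+}(k)$. It is nonnegative exactly when $k\le(\tau_+-\tau_-)/\log(\tau_+/\tau_-)$, and this threshold is at most $\tau$. Hence each nonempty set $\{k<T:w_k>y\}$ is an interval covered by the hypothesis. Integrating over $y$ gives $\sum_{k<T}w_kp_k^s(v)\le a+a'\max_kw_k$. The terms with $k\ge T$ add at most $q$, since $p_k^s\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

We use the construction of Section~\ref{sec:con}. Implicit constants in this subsection do not depend on $C$, which is taken large at the end. A \emph{move} from a hub is the walk from that hub until it first reaches a different hub.

\begin{lemma}[Moves]\label{lem:move}
Let a hub have $B$ leaves and links of lengths $\ell_e\le\ell$, and put $\gamma=\sum_e1/\ell_e$. A move crosses the link $e$ with probability $1/(\gamma\ell_e)$. Its duration $\sigma$ satisfies
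\[
\E\sigma=\Bigl(2B+\sum_e\ell_e\Bigr)\Big/\gamma\le2B/\gamma+\ell^2,\qquad\E\sigma^2\le2(\E\sigma+\ell^2)^2 .
\]
\end{lemma}

\begin{proof}
An excursion to a leaf takes two steps. An excursion into $e$ crosses it with probability $1/\ell_e$, and takes $\ell_e$ steps on average to reach either end. This gives the crossing probabilities and, by Wald's identity, the mean. From every position during the move, the expected remaining time is at most $\E\sigma+\ell^2$. The last bound follows from $\sigma^2\le2\sum_{k<\sigma}(\sigma-k)$.
\end{proof}

We use standard facts about the walk on $\mathbb Z$ that steps forward with probability $2/3$. It never falls behind its start with probability $1/2$, and it visits any point at most three times on average. The number $n$ of steps it needs to advance by one has mean $3$ and satisfies $\Pr[n>j]\le(2\sqrt2/3)^j$. In particular, $\E[n^24^{n/100}]<\infty$.

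Until a walk from $b_i$ crosses a tap or reaches $b_0$, its law does not depend on how the lens was placed. The numbers $a_i$ below are therefore determined by the parameters alone.

\begin{lemma}[Lens]\label{lem:lens}
For each $1\le i\le m$, there is $a_i\in[0,t/4]$ such that a walk from $b_i$ first reaches $b_0$ at a time in $[a_i,a_i+\Delta]$, without having crossed a tap, with probability $\Omega(2^{-i-\lfloor i/L\rfloor})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:move}, a move from $b_k$ goes to $b_{k-1}$ with probability at least $\frac13(1-2^{-m})$. For $k<m$, it goes to $b_{k+1}$ with probability at least $\frac23(1-2^{-m})$. By~\eqref{eq:par}, its duration has second moment $O(\theta_k^2)$. This remains true after conditioning on either direction.

Consider an auxiliary walk from $i$ that steps \emph{down} with probability $2/3$ and stops at $0$. Give each step inside $[0,i]$ an independent duration, with the law of the corresponding move conditioned on its direction. Give all other steps duration zero. The total time is $Y=Y_1+\dots+Y_i$, where the passage times $Y_k$ from $k$ to $k-1$ are independent.

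A passage from $k$ with $n$ steps meets only levels with $\theta\le2^{1+n/100}\theta_k$, because $L\ge100$. Hence $\E Y_k^2=O(\theta_k^2\,\E[n^24^{n/100}])=O(\theta_k^2)$. Summing over $k$,
\[
\E Y=O(L\theta_i),\qquad\operatorname{Var}Y=O(L\theta_i^2)=O(4^{\lfloor i/L\rfloor}\Delta^2).
\]
By the Markov and Chebyshev inequalities, the following three events hold together with probability at least $\frac12-\frac1{10}-\frac1{10}$: the walk stays in $[0,i]$, it makes at most $30m$ steps, and $|Y-\E Y|=O(2^{\lfloor i/L\rfloor}\Delta)$. Cut this range of $Y$ into intervals of length $\Delta$. One of them, $[a_i,a_i+\Delta]$, retains probability $\Omega(2^{-\lfloor i/L\rfloor})$. We have $0\le a_i=O(L\theta_m)$, so $a_i\le t/4$ by~\eqref{eq:par}.

Each route counted has $i$ more downward steps than upward steps. Its probability under the true walk is thus at least $2^{-i}(1-2^{-m})^{30m}\ge2^{-i-1}$ times its auxiliary probability. Given the route, the durations have the same law in both processes.
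\end{proof}

\begin{lemma}[Clock]\label{lem:clock}
There is an absolute $C_1$ with the following property. For any $\tau\in[t/2,t]$, leaves can be added to the nonterminal hubs of a clock of rank $i$ so that, for each of its terminals $b$, the following event has probability at least $2^{-J_i}/(8Rm)$: the first terminal visited by the walk from $s$ is $b$, and this visit occurs within $C_1\Delta$ of time $\tau$.
\end{lemma}

\begin{proof}
Hubs of equal depth will get equally many leaves. By symmetry, the duration of a move from $s$ or from a nonterminal hub is independent of the link crossed. With probability at least $1/(2Rm)$, the first move reaches the root of this clock within $2\ell^2\le\Delta$ steps.

Consider an auxiliary walk from $0$ that steps up with probability $2/3$ and stops at $J_i$. Give a step from $k\ge0$ the duration of an independent move at depth $k$, and give other steps duration zero. Let $Y$ be the total time. Until it visits $-1$, this process describes the depth of the true walk from the root.

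With no leaves, $\E Y\le3J_i\ell^2<t/2$. Add leaves in rounds, cycling through the depths and giving one leaf to every hub of the current depth. By Lemma~\ref{lem:move}, a round raises the mean duration at that depth by $2\ell/3$. It therefore raises $\E Y$ by between $2\ell/3$ and $2\ell$. Stop when $\tau\le\E Y\le\tau+2\ell$.

Every depth is visited, and the mean durations at different depths differ by less than $\ell$. So all means are $O(t/J)$, and all second moments are $O(t^2/J^2)$. Since $Y$ is a sum of $J_i$ independent passage times, $\operatorname{Var}Y=O(t^2/J)=O(\Delta^2)$. With probability at least $1/4$, the walk avoids $-1$ and $|Y-\tau|=O(\Delta)$. By symmetry, the terminal reached is uniform given this event.
\end{proof}

To finish the definition of $G_0$, tune every clock of rank $i$ to $\tau_i=t-a_i-(C_1+2)\Delta$. This lies in $[t/2,t]$ when $C$ is large.

\begin{lemma}[A lens is visible in the output]\label{lem:focus}
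There is an absolute $c_1>0$ such that, whenever a site has a lens, some vertex $u$ in its pool has $h_t(u)\ge c_1/(RU\sqrt L)$.
\end{lemma}

\begin{proof}
For a live rank $i$, follow the event of Lemma~\ref{lem:clock} for $b_i$ by the event of Lemma~\ref{lem:lens}. The walk then reaches $b_0$ at a time in $[t-(2C_1+2)\Delta,\,t-\Delta]$. This has probability
\[
\Omega\bigl(2^{-J_i-i-\lfloor i/L\rfloor}/(Rm)\bigr)=\Omega\bigl(2^{-3J}/(Rm)\bigr).
\]
The $m/2$ events are disjoint, because their first terminals differ. They do not depend on the other sites.

Let $Z$ consist of $b_0$, its leaves and the interiors of its links. Rank $1$ is never live, so $Z$ lies in the pool. Also $\vol(Z)\le2B_0+2\gamma_1\ell^2=O(\Delta\gamma_1)$. An excursion from $b_0$ leaves $Z$ with probability at most $\gamma_1/B_0\le1/\Delta$. The walk therefore stays in $Z$ until time $t+\Delta$ with probability $\Omega(1)$.

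The Poisson length is within $\Delta$ of $t$ with probability at least $1-J/t\ge1/2$. So $Z$ has HKPR mass $\Omega(2^{-3J}/R)$. Divide by $\vol(Z)$, and use $2^{3J}\Delta\gamma_1=2U\sqrt L$.
\end{proof}

Set $R=\lfloor c_1/(2\eps U\sqrt L)\rfloor$. A correct output is then nonzero somewhere in a pool exactly when that site has a lens. Since $\ell>\sqrt{t/(80J)}$, we have $U\sqrt L\le9\cdot16^J\sqrt t$. The hypotheses give $t\le1/\eps$, $J\le\log(1/\eps)/C$ and $\log(1/\eps)\ge C^3$. Hence $R\ge\eps^{-1/3}$ when $C$ is large.

\begin{lemma}[A lens can be missed]\label{lem:miss}
Let $X$ be a fixed set of at most $mU/32$ vertices of a site. With probability at least $\beta:=\eps^{1/6}$, a random lens has no secret vertex in $X$.
\end{lemma}

\begin{proof}
Call a rank \emph{good} if $X$ contains at most $U/8$ leaves of its terminals. Fewer than $m/4$ ranks are not good. So all live ranks are good with probability at least $2^{-m}$.

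By~\eqref{eq:par}, at least half of the terminals of a good rank have at most a quarter of their leaves in $X$. Such terminals are chosen at all live ranks with probability at least $2^{-m/2}$. Draw their secret leaves one at a time. At most a quarter of a terminal's leaves are drawn, so each draw avoids $X$ with conditional probability at least $1/2$. The block avoids $X$ with probability at least $1/2$.

When $C$ is large, $4^m\le(t\log(1/\eps))^{1/10}$. Also $1/\ell\le9\sqrt{\log(1/\eps)/t}$. The number of secret leaves is thus at most
\[
2\sum_ik_i\le2m+16\cdot4^m/\ell\le2m+144\log^{3/5}(1/\eps).
\]
The product of the probabilities above is at least $2^{-4m-144\log^{3/5}(1/\eps)}$. This is at least $\beta$ when $C$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
By averaging over its coins, we may consider a deterministic algorithm with at most $RmU/256$ queries. We let each query reveal the whole adjacency list of its vertex. Call a site \emph{unresolved} if it received at most $mU/32$ queries and all were answered as in $G_0$.

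Fewer than $R/8$ sites receive more than $mU/32$ queries. By Hoeffding's inequality, at least $3R/8$ sites are empty, except with probability $e^{-R/32}$. In that case at least $R/4$ sites are unresolved.

A transcript constrains each site separately, so the sites are independent given the transcript. For an unresolved site, let $\beta'\in[\beta,1]$ be the probability that a random lens has no secret vertex among those queried. The site has a lens with conditional probability $\beta'/(1+\beta')\in[\beta/2,1/2]$. Whatever the algorithm outputs on its pool, it is wrong there with conditional probability at least $\beta/2$. Since $\beta R\ge\eps^{-1/6}$, the success probability is at most
\[
e^{-R/32}+(1-\beta/2)^{R/4}<1/3
\]
when $C$ is large. Finally,
\[
RmU/256=\Omega\bigl(m/(\eps\sqrt L)\bigr)=\Omega\bigl(\eps^{-1}\min\{m,\sqrt{m\log(J/m)}\}\bigr).\qedhere
\]
\end{proof}

\begin{thebibliography}{WHW$^+$21}
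\bibitem[ACL07]{ACL07} R.~Andersen, F.~Chung, and K.~Lang. Using PageRank to locally partition a graph. \emph{Internet Mathematics}, 4(1), 2007.
\bibitem[BL15]{BL15} S.~Banerjee and P.~Lofgren. Fast bidirectional probability estimation in Markov models. In \emph{NeurIPS}, 2015.
\bibitem[Chu07]{Chu07} F.~Chung. The heat kernel as the pagerank of a graph. \emph{PNAS}, 104(50), 2007.
\bibitem[CS15]{CS15} F.~Chung and O.~Simpson. Computing heat kernel pagerank and a local clustering algorithm. arXiv:1503.03155, 2015.
\bibitem[CWY26]{CWY26} G.~Cui, Z.~Wei, and M.~Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
\bibitem[KG14]{KG14} K.~Kloster and D.~F. Gleich. Heat kernel based community detection. In \emph{KDD}, 2014.
\bibitem[L\'eo14]{Leo14} C.~L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete and Continuous Dynamical Systems}, 34(4), 2014.
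\bibitem[LXYZ26]{LXYZ26} R.-H. Li, Q.~Xu, Y.~Yang, and J.~Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.
\bibitem[Orn68]{Orn68} D.~Ornstein. On the pointwise behavior of iterates of a self-adjoint operator. \emph{Journal of Mathematics and Mechanics}, 18, 1968.
\bibitem[Sa\u g18]{Sag18} M.~Sa\u glam. Near log-convexity of measured heat in (discrete) time and consequences. In \emph{FOCS}, 2018. arXiv:1808.06717.
\bibitem[ST13]{ST13} D.~A. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. \emph{SIAM Journal on Computing}, 42(1), 2013.
\bibitem[Sta66]{Sta66} N.~Starr. Operator limit theorems. \emph{Transactions of the AMS}, 121, 1966.
\bibitem[Ste70]{Ste70} E.~M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
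\bibitem[WHW$^+$21]{WHW21} H.~Wang, M.~He, Z.~Wei, S.~Wang, Y.~Yuan, X.~Du, and J.-R. Wen. Approximate graph propagation. In \emph{KDD}, 2021.
\bibitem[YLL$^+$24]{YLL24} Y.~Yang, R.-H. Li, M.~Liao, L.~Lin, and G.~Wang. Scaling up graph propagation computation on large graphs: a local Chebyshev approximation approach. arXiv:2412.10789, 2024.
\bibitem[YLP$^+$26]{YLP26} Y.~Yang, M.~Liao, Y.~Pan, G.~Wang, and R.-H. Li. Observation norms govern the local computability of graph diffusion. arXiv:2612.08543, 2026.
\bibitem[YXW$^+$19]{YXW19} R.~Yang, X.~Xiao, Z.~Wei, S.~S. Bhowmick, J.~Zhao, and R.-H. Li. Efficient estimation of heat kernel PageRank for local clustering. In \emph{SIGMOD}, 2019.
\end{thebibliography}

\end{document}
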